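# Lagrangian duality for proper minimality with an arbitrary ordering cone: the exact bound on the size of the cone

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Benson proper minima of invex set-valued problems satisfying a constraint qualification. The constraint cone $Q$ is fixed, has nonempty interior, and lies in an infinite-dimensional normed space. We prove that operator Lagrange multipliers exist for all Banach objective spaces and all pointed closed convex ordering cones of density at most $\kappa$ if and only if two conditions hold: $\kappa$ is smaller than the additivity $\operatorname{add}(\mathcal N)$ of Lebesgue measure, and $Q^+$ has a decomposition property $(D_\kappa)$. The first density at which duality fails is computed for the standard inequality, second-order and semidefinite cones.

**Keywords:** Invex set-valued function, Benson proper minimality, Lagrangian condition, duality, additivity of measure.

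## 1. Introduction

This paper concerns operator multipliers in vector optimization with set-valued data. Lagrangian duality for convex set-valued functions goes back to Corley (1987). For functions that are invex in the sense of Sach, Yen and Craven (1994), Song (1997) obtained the Kuhn-Tucker condition, the vector-valued Lagrangian condition and duality at a proper minimum. He assumed that the ordering cone $S$ has a compact base, or that it has a weakly compact base and the objective is nearly convexlike. Hypotheses of this kind are customary (see Li, 1998, and Hamel et al., 2015, Section 6.3). They produce a strictly positive scalar multiplier, from which an operator of rank one is built. The Kreps-Yan argument also gives such a functional when the objective space is weakly Lindelöf and $S$ has a base (Jouini, Napp and Schachermayer, 2005; Rokhlin, 2005). García-Castaño and Melguizo-Padial (2019, 2026) replace the operator by a convex process.

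The Lagrangian condition itself mentions no scalar multiplier, and it makes sense even if $S$ carries no strictly positive functional. We therefore ask: *given the constraint cone $Q$, how large may an otherwise arbitrary ordering cone be before the duality theorem fails?* To our knowledge this question has not been considered.

We answer it for Banach objective spaces and for every pointed closed convex $Q$ with nonempty interior in an infinite-dimensional normed space (Theorem 3). The first density at which duality fails is at most $\operatorname{add}(\mathcal N)$. It equals $\operatorname{add}(\mathcal N)$ for the Lorentz cone of a separable Hilbert space, and for the positive cone of $C(\Omega)$ with $\Omega$ countably infinite. It equals $\aleph_1$ for uncountable $\Omega$, and for semidefinite constraints on $\ell^2$. The multipliers are constructed without scalarization, and Example 1 shows that they may have to be of infinite rank. The set-theoretic tool is the localization theorem of Bartoszyński (1984).

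## 2. Preliminaries

Let $X,Y,Z$ be real normed spaces, and let $\{0\}\ne S\subset Y$ and $Q\subset Z$ be pointed closed convex cones. We assume throughout that $\operatorname{int}Q\neq\emptyset$. The dual cones are $S^+$ and $Q^+$, and $S^{+i}$ is the set of functionals that are positive on $S\setminus\{0\}$. The set of continuous linear $\Lambda:Z\to Y$ with $\Lambda(Q)\subset S$ is $L^+(Z,Y)$. The density of $S$ is the least cardinality of a dense subset of $S$.

Fix $q$ with $q+B_Z\subset Q$, where $B_Z$ is the unit ball. For $p\in Q^+$ put $|p|=p(q)$, so that $\|p\|\le|p|$. In particular, a weak* convergent series of elements of $Q^+$ converges absolutely. The set $B=\{p\in Q^+ : |p|=1\}$ is weak* compact, and $\|z\|_q=\max_{p\in B}|p(z)|$ is a norm on $Z$.

Let $F:X\to2^Y$, $G:X\to 2^Z$ and $A\subset \operatorname{dom}F\cap\operatorname{dom}G$. Consider

$$\min F(x)\quad\text{s.t. } x\in A,\ \ G(x)\cap(-Q)\ne\emptyset, \tag{1}$$

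with feasible set $E$. A pair $(x_0,y_0)$ with $x_0\in E$ and $y_0\in F(x_0)$ is a *proper minimum solution* (Benson, 1979) if

$$\overline{\operatorname{cone}}\,(F(E)+S-y_0)\cap(-S)=\{0\}.$$

For $\Lambda\in L^+(Z,Y)$, let $H(\Lambda)$ be the set of proper minimum values of

$$\min_{x\in A}\ (F(x)+\Lambda G(x)). \tag{2}$$

The dual problem is to maximize $H(\Lambda)$, and $\Lambda$ is *dual feasible* if $H(\Lambda)\ne\emptyset$. A pair $(\Lambda,y_0)$ with $y_0\in H(\Lambda)$ is a *global maximum solution* if no $H(\Lambda')$ meets $y_0+(S\setminus\{0\})$.

Let $z_0\in G(x_0)\cap(-Q)$. The *Lagrangian condition* holds at $(x_0,y_0,z_0)$ if, for some $\Lambda\in L^+(Z,Y)$, we have $\Lambda z_0=0$ and $(x_0,y_0)$ is a proper minimum solution of (2). In that case $(\Lambda,y_0)$ is a global maximum solution of the dual. Indeed, $y\in H(\Lambda')$ and $y-y_0\in S\setminus\{0\}$ would give $y_0+\Lambda'z_0-y\in-S\setminus\{0\}$, contrary to the minimality of $y$.

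Put $\Phi(x)=(F(x)+S)\times(G(x)+Q)$ for $x\in A$, and $\Phi(x)=\emptyset$ otherwise. Let $R\subset Y\times Z$ be the range of the Clarke derivative of $\Phi$ at $(x_0,y_0,z_0)$. This is the projection to $Y\times Z$ of the Clarke tangent cone of the graph (see Aubin and Frankowska, 1990). It is a convex cone containing $S\times Q$.

We call $(x_0,y_0,z_0)$ *admissible* if $(x_0,y_0)$ is a proper minimum solution of (1) and

$$\Phi(A)-(y_0,z_0)\subset\overline R, \tag{3}$$

$$z_0+\bar z\in-\operatorname{int}Q\quad\text{for some }(\bar y,\bar z)\in R. \tag{4}$$

**Remark 1** Condition (3) is the invexity of $(F\times G)|_A$. Condition (4) follows from the other hypotheses of Song (1997, Theorem 5), without his hypothesis (a) on the base. Indeed, his constraint qualification and domain condition give $u$ in the Clarke tangent cone of $A$, and values $\bar y,\bar z$ at $u$ of the Clarke derivatives of $F+S$ and $G+Q$, with $z_0+\bar z\in-\operatorname{int}Q$. His pseudo-Lipschitz hypothesis lets the three sequences approximating $u$ be replaced by the one for $A$. Hence $(\bar y,\bar z)\in R$.

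The scalar multipliers form the weak* closed convex cone

$$M=\{(y^*,z^*)\in S^+\times Q^+ : z^*(z_0)=0,\ \ y^*(y)+z^*(z)\ge0\ \text{ for all }(y,z)\in R\}.$$

For $m=(y^*,z^*)$ we write $m(s)=y^*(s)$ and $\pi m=z^*$. A subset of $M$ is *total* if for each $s\in S\setminus\{0\}$ it contains some $m$ with $m(s)>0$. Put

$$M_\Lambda=\{(y^*,z^*)\in M: z^*=\Lambda^*y^*\}.$$

**Proposition 1** *Let $(x_0,y_0,z_0)$ be admissible.*

(a) *$M$ is total.*

(b) *If $\Lambda\in L^+(Z,Y)$ and $M_\Lambda$ is total, then the Lagrangian condition holds with $\Lambda$.*

(c) *If $M$ has a countable total subset, then some $(y^*,z^*)\in M$ has $y^*\in S^{+i}$, and the Lagrangian condition holds with an operator of rank at most one.*

**Proof.** (a) Let $K$ be the closure of $R+\mathbb R_+(0,z_0)$, so that $M=K^+$. By separation, it suffices to show that $s\in S$ and $(-s,0)\in K$ imply $s=0$.

Adding small positive multiples of $(\bar y,\bar z+z_0)$, we see that $(-s,0)$ is a limit of points $(v,w+tz_0)$ with $(v,w)\in R$, $t\ge0$ and $w+tz_0\in-\operatorname{int}Q$. For such a point there are $h_n\to0^+$, $(v_n,w_n)\to(v,w)$ and $x_n\in A$ with $(y_0+h_nv_n,z_0+h_nw_n)\in\Phi(x_n)$. For large $n$,

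$$z_0+h_nw_n=(1-th_n)z_0+h_n(w_n+tz_0)\in-Q,$$

so $x_n\in E$. Hence $v$, and therefore $-s$, belongs to $\overline{\operatorname{cone}}(F(E)+S-y_0)$. Thus $s=0$.

(b) Every $m\in M_\Lambda$ vanishes at $-\Lambda z_0\in S$, so $\Lambda z_0=0$. By (3), every $m\in M_\Lambda$ is nonnegative on $\overline{\operatorname{cone}}((F+\Lambda G)(A)+S-y_0)$. By totality, this cone meets $-S$ only at $0$.

(c) An absolutely convergent sum of positive multiples of the members of the total subset gives $(y^*,z^*)$. Choose $e\in S$ with $y^*(e)=1$, and apply (b) to $\Lambda z=z^*(z)e$. ∎

Part (c) is the Kreps-Yan argument. It applies if $S$ is separable or has a weakly compact base, since the weakly open sets $\{s:m(s)>0\}$, $m\in M$, cover $S\setminus\{0\}$. In particular, it covers both alternatives of Song's hypothesis (a).

The cardinal $\operatorname{add}(\mathcal N)$ is the least number of Lebesgue null sets whose union is not null. It lies between $\aleph_1$ and $2^{\aleph_0}$. Let $\mathbb N=\{1,2,\dots\}$, and let $\nu:\mathbb N\to\mathbb N$ tend to infinity. A family $\mathcal F\subset\mathbb N^{\mathbb N}$ is *$\nu$-localized* if there are sets $\varphi(j)$ with at most $\nu(j)$ elements such that each $f\in\mathcal F$ satisfies $f(j)\in\varphi(j)$ for all large $j$.

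**Lemma 1** *(Bartoszyński, 1984; see also Blass, 2010, Section 5.) For every such $\nu$, the least cardinality of a family that is not $\nu$-localized is $\operatorname{add}(\mathcal N)$.*

**Lemma 2** *Let $Z$ be infinite-dimensional.*

(a) *For every decreasing sequence $\varepsilon_i>0$ there are $p_i\in B$ and $u_i\in Z$, $i\in\mathbb N$, such that*

$$\|u_i\|_q\le2,\qquad p_i(u_i)=1,\qquad |p_k(u_i)|\le\varepsilon_i\quad(k\ne i). \tag{5}$$

(b) *Let $Z_0\subset Z$ be a subspace of finite codimension, $n\in\mathbb N$ and $\varepsilon>0$. There are $p_i\in B$ and $u_i\in Z_0$, $i\le n$, satisfying (5) with $\varepsilon_i=\varepsilon$, such that $\sum_ip(u_i)^2\le8$ for all $p\in B$.*

**Proof.** (a) Choose successively $v_l\in Z$ and $\bar p_l\in B$ with $\|v_l\|_q=\bar p_l(v_l)=1$ and $\bar p_k(v_l)=0$ for $k<l$. By Ramsey's theorem there are infinite sets $I_1\supset I_2\supset\cdots$ such that the numbers $\bar p_k(v_l)$, for $l<k$ in $I_i$, lie in an interval of length $\varepsilon_i$. Choose $l_1<l_2<\cdots$ with $l_{2i-1},l_{2i}\in I_i$, and put

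$$p_i=\bar p_{l_{2i-1}},\qquad u_i=v_{l_{2i-1}}-v_{l_{2i}}.$$

Then (5) holds.

(b) By the theorem of Dvoretzky (1961), $Z_0$ has subspaces of arbitrarily large finite dimension carrying a Euclidean norm with $\|\cdot\|_q\le\|\cdot\|_2\le2\|\cdot\|_q$. Repeat the construction in such a subspace, taking the $v_l$ pairwise orthogonal and using the finite Ramsey theorem. The $u_i$ are then orthogonal with $\|u_i\|_2^2\le8$, and Bessel's inequality gives the last assertion. ∎

## 3. Main results

We first introduce the condition on $Q$. Let $C\subset Q^+$ be nonempty, convex and weak* compact. A functional $d\in Q^+$ is *subordinate* to $C$ if $p-d\in Q^+$ for some $p\in\operatorname{cone}(C)$.

Let $\kappa$ be an infinite cardinal. We say that $Q$ has *property $(D_\kappa)$* if the following holds for every such $C$ and every $C_0\subset C$ of cardinality at most $\kappa$. There is a sequence $(d_k)$ of functionals subordinate to $C$ such that each $p\in C_0$ satisfies

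$$p+p'=\sum_kt_kd_k\quad\text{for some }p'\in\operatorname{cone}(C)\text{ and }t_k\ge0. \tag{6}$$

Every $Q$ has property $(D_{\aleph_0})$.

**Theorem 1** *Let $Y$ be a Banach space and let $S$ have density at most $\kappa$. Assume that $\kappa<\operatorname{add}(\mathcal N)$ and that $Q$ has property $(D_\kappa)$. Then the Lagrangian condition holds at every admissible point, with a nuclear operator $\Lambda$.*

**Proof.** By Proposition 1(c), we may assume that no countable subset of $M$ is total. The set

$$M_1=\{(y^*,z^*)\in M:\|y^*\|\le1,\ |z^*|\le1\}$$

is convex and weak* compact. Every open cover of $S\setminus\{0\}$ has a subcover of size at most $\kappa$. So by Proposition 1(a) there is a total family $m_\gamma\in M_1$, $\gamma\in\Gamma$, with $|\Gamma|\le\kappa$. We shall find $\Lambda$ such that each $m_\gamma$ can be moved into $M_\Lambda$ by adding an element of $M$.

*Step 1: expansions.* Apply $(D_\kappa)$ to $C=\pi M_1$ and the points $\pi m_\gamma$. Adding elements of $M$ to the $m_\gamma$ and rescaling preserves totality. We may therefore assume that $m_\gamma\in M_1$ and that each $\pi m_\gamma$ is a series in the $d_k$ with nonnegative coefficients.

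Let $\Delta$ be the countable set of finite nonnegative rational combinations of the $d_k$. For $d\in\Delta$ choose $m^d\in M$ with $\pi m^d-d\in Q^+$. Approximating the coefficients from below, we can write

$$\pi m_\gamma=\sum_{j\ge1}d_j^\gamma,\qquad d_j^\gamma\in\Delta,\qquad|d_j^\gamma|\le4^{1-j}. \tag{7}$$

*Step 2: an almost biorthogonal sequence.* By a *pair* we mean $(\gamma,s)\in\Gamma\times S$ with $m_\gamma(s)=1$. Call a set $V$ of pairs *large* if, for every countable $N\subset M$, it contains a pair $(\gamma,s)$ such that all members of $N$ vanish at $s$. (Compare the semi-biorthogonal systems of Borwein and Vanderwerff, 1996.)

The set of all pairs is large, because $(m_\gamma)$ is total and no countable $N$ is. If a countable union is large, then so is one of its terms. Hence there are large sets $V_1\supset V_2\supset\cdots$ such that $\|s\|$ is bounded on $V_1$ and $d_j^\gamma$ is constant on $V_j$.

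As $n$ and the countable set $N$ vary, the sets

$$\{m_\gamma:(\gamma,s)\in V_n\text{ for some }s\text{ at which }N\text{ vanishes}\} \tag{8}$$

form a filter base in $M_1$. Let $m_\infty$ belong to all their weak* closures.

Put $\eta_n=2^{-n}/(n+1)$. We choose finite sets $P_n\subset V_n$ inductively so that:

- (i) if $(\gamma,s)\in P_n$, then $m_\infty(s)=0$ and $m^d(s)=0$ for all $d\in\Delta$;
- (ii) if $(\gamma,s)\in P_n$ and $(\beta,s')\in P_k$ with $k<n$, then $m_\beta(s)=0$ and $m_\gamma(s')\le2^{-n}$;
- (iii) for every $m\in M_1$ there is $(\gamma,s)\in P_n$ with $m(s)<\eta_n$.

To obtain $P_n$, fix $m\in M_1$. Let $N$ consist of $m$, $m_\infty$, the $m^d$ and the earlier $m_\beta$. Now $m_\infty$ vanishes at the finitely many earlier $s'$ and lies in the closure of (8). So some pair in $V_n$ satisfies (i), (ii) and $m(s)=0$. The weak* open sets $\{m':m'(s)<\eta_n\}$ obtained in this way cover $M_1$, and a finite subcover gives $P_n$.

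Divide $M_1$ into finitely many classes, on each of which $m(s)$ varies by at most $\eta_n$ for every $(\gamma,s)\in P_n$. By Lemma 1, we can select between $1$ and $n$ classes at stage $n$ so that each $m_\gamma$ lies in a selected class for all large $n$. Take one representative of each selected class, and apply (iii) to their arithmetic mean. This gives $(\gamma_n,s_n)\in P_n$ such that $m(s_n)\le(n+1)\eta_n=2^{-n}$ on all selected classes.

Write $a_n=m_{\gamma_n}$. The sequence $(s_n)$ is bounded, every $m^d$ vanishes on it, and

$$a_n(s_n)=1,\qquad a_n(s_k)=0\ \ (k>n),\qquad a_n(s_k)\le2^{-n}\ \ (k<n), \tag{9}$$

$$m_\gamma(s_n)\le2^{-n}\quad\text{for each }\gamma\text{ and all large }n. \tag{10}$$

*Step 3: a summable sequence in $Q^+$.* By Lemma 1 there are sets $\varphi(j)\subset\Delta$ with at most $j$ elements such that, for each $\gamma$, $d_j^\gamma\in\varphi(j)$ for all large $j$. Adjoin to $\varphi(j)$ all the $d_j^{\gamma_n}$, $n\in\mathbb N$. There are at most $j$ of these, since they coincide for $n\ge j$. Then discard the elements with $|d|>4^{1-j}$.

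Let $(\lambda_k)$ list, with repetitions allowed:

- the functionals $2^{j+2}d$, for $j\in\mathbb N$ and $d\in\varphi(j)$;
- a positive multiple of $d$ and a positive multiple of $\pi m^d-d$, for each $d\in\Delta$.

Choosing the latter multiples small, we have $\sum_k|\lambda_k|<\infty$. By (7),

$$\pi m_\gamma=\sum_kt_k^\gamma\lambda_k\ \text{ with }t^\gamma\in\ell^1_+,\qquad \sum_kt_k^{\gamma_n}\le\tfrac14\ \text{ for all }n. \tag{11}$$

Moreover, for each $k$ there are an index $k'$, a number $r_k>0$ and a positive multiple $m^{(k)}$ of some $m^d$ such that

$$\pi m^{(k)}=\lambda_k+r_k\lambda_{k'}. \tag{12}$$

Choose $\varepsilon_n>0$ with $\varepsilon_n\sum_{k\le n}(r_k+\|m^{(k)}\|)\le2^{-n-1}$. Pass to a subsequence of $(a_n,s_n)$, keeping $(\lambda_k)$ unchanged, so that (9) and (10) hold with $\varepsilon_n$ in place of $2^{-n}$.

*Step 4: the multiplier.* Define

$$\Lambda z=\sum_k\lambda_k(z)s_k,\qquad Tm=\pi m-\sum_km(s_k)\lambda_k .$$

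Since $Y$ is complete and $S$ is closed, $\Lambda$ is a nuclear operator in $L^+(Z,Y)$. The map $T$ is linear and bounded, $M_\Lambda=M\cap\ker T$, and $Tm^{(k)}=\pi m^{(k)}$.

The elements $b_n=a_n+\sum_{k<n}a_n(s_k)m^{(k)}$ form a bounded sequence in $M$. By (9), (11) and (12),

$$Tb_n=-\lambda_n+\pi a_n+\sum_{k<n}a_n(s_k)r_k\lambda_{k'}=-\lambda_n+\sum_k\theta_{nk}\lambda_k,$$

where $\theta_{nk}\ge0$ and $\sum_k\theta_{nk}\le\frac12$.

Fix $\gamma$. By (10), the series $\tilde m=m_\gamma+\sum_km_\gamma(s_k)m^{(k)}$ converges in $M$, and

$$T\tilde m=\pi m_\gamma+\sum_km_\gamma(s_k)r_k\lambda_{k'}=\sum_kt_k\lambda_k\quad\text{for some }t\in\ell^1_+ .$$

The matrix $(\theta_{nk})$ defines a positive operator on $\ell^1$ of norm at most $\frac12$. Its Neumann series gives $u\in\ell^1_+$ with $u_k=t_k+\sum_nu_n\theta_{nk}$ for all $k$. Consequently

$$T\Big(\tilde m+\sum_nu_nb_n\Big)=0 .$$

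The element in parentheses belongs to $M_\Lambda$ and majorizes $m_\gamma$ on $S$. Hence $M_\Lambda$ is total, and Proposition 1(b) applies. ∎

The converse uses only linear problems. Let $Y=\mathbb R\times\ell^2(\Gamma)$, with unit vectors $e_\gamma$, and let $S$ be the cone of vectors with nonnegative coordinates. Let $C\subset Q^+$ be nonempty, convex and weak* compact, and let $p_\gamma\in C$ for $\gamma\in\Gamma$.

The *test problem* of $(C,(p_\gamma))$ is problem (1) with $X=Y\times Z$, $F(y,z)=\{y\}$, $G(y,z)=\{z\}$ and

$$A=\{(\alpha,\eta,z):\ \alpha+p(z)\ge0\ \ (p\in C),\quad\alpha+\eta_\gamma+p_\gamma(z)\ge0\ \ (\gamma\in\Gamma)\}.$$

**Proposition 2** *The origin is admissible for the test problem. If $\Lambda$ is dual feasible, then for every $\gamma$ there are $y^*\in S^+$ with $\|y^*\|\le2$, $c\in(0,1]$ and $p\in C$ such that*

$$\Lambda^*y^*=cp_\gamma+(1-c)p. \tag{13}$$

**Proof.** The set $A$ is a closed convex cone and $A+S\times Q=A$. Hence $R=A$ and (3) holds. Since $(\alpha,0,-q)\in A$ for large $\alpha$, so does (4). The closed cone

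$$F(E)+S=\{(\alpha,\eta):\alpha\ge0,\ \alpha+\eta_\gamma\ge0\ (\gamma\in\Gamma)\}$$

meets $-S$ only at $0$. So the origin is admissible.

Let $L=(F+\Lambda G)(A)$, a convex cone containing $S$. If $y\in H(\Lambda)$, then $L\subset L-y$ gives $\overline L\cap(-S)=\{0\}$. Separating $(0,-e_\gamma)$ from $\overline L$, we get $y^*\in L^+\subset S^+$ with $y^*_\gamma>0$. Then $(y^*,\Lambda^*y^*)\in A^+$.

Let $D$ be the weak* closed convex hull of the functionals $(1,0,p)$, $p\in C$, and $(1,e_\beta,p_\beta)$, $\beta\in\Gamma$. It is compact and does not contain $0$, so $A^+=\operatorname{cone}(D)$ by the bipolar theorem. After scaling, $(y^*,\Lambda^*y^*)\in D$, and so $\|y^*\|\le2$.

Every point of $D$ is a convex combination of $(1,e_\gamma,p_\gamma)$ and a point of the closed convex hull of the other generators. The latter point has $\gamma$-coordinate $0$ and last component in $C$. This gives (13) with $c=y^*_\gamma$. ∎

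**Theorem 2** *Let $Z$ be infinite-dimensional and let $|\Gamma|=\kappa$ be infinite. If every test problem has a dual feasible point, then $Q$ has property $(D_\kappa)$ and $\kappa<\operatorname{add}(\mathcal N)$.*

**Proof.** The coordinate functionals $\lambda_i$ of any $\Lambda\in L^+(Z,Y)$ belong to $Q^+$, and

$$\sum_i|\lambda_i|^2=\|\Lambda q\|^2<\infty,\qquad\Lambda^*y^*=\sum_iy_i^*\lambda_i. \tag{14}$$

Given $C$ and a nonempty $C_0\subset C$ of cardinality at most $\kappa$, let $(p_\gamma)$ list $C_0$, and let $\Lambda$ be dual feasible. By (14), only countably many $\lambda_i$ are nonzero. In (13), every $\lambda_i$ with $y_i^*>0$ is subordinate to $C$. Dividing (13) by $c$ gives (6). This proves $(D_\kappa)$.

Now suppose that $\kappa\ge\operatorname{add}(\mathcal N)$. Put

$$\varepsilon_j=\frac1{(j+1)!},\qquad w_j=j\varepsilon_j,\qquad\nu(j)=j\varepsilon_j^{-2}.$$

Then $\sum_jw_j=1$ and $\sum_{l>j}w_l=\varepsilon_j$. By Lemma 1 there is a family $\mathcal F$ of cardinality at most $\kappa$ that is not $\nu$-localized. In each of two cases we define $C$ and points $p_f\in C$, $f\in\mathcal F$. We list these points as $(p_\gamma)$ and take a dual feasible $\Lambda$ for the test problem.

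*Case 1: no single function eventually majorizes every member of $\mathcal F$.* Replacing the members by strictly increasing majorants preserves this property. Take $p_i,u_i$ from Lemma 2(a). Let $C$ be the weak* closed convex hull of the $p_i$, and put $p_f=\sum_jw_jp_{f(j)}$. By (5), every $p\in C$ satisfies

$$p(u_i)\ge-\varepsilon_i,\qquad\sum_i|p(u_i)|\le1+\sum_i\varepsilon_i .$$

In particular, $p(u_i)\to0$.

By (14), the set $C'=C\cap\{\Lambda^*y^*:\|y^*\|\le2\}$ is totally bounded in the norm dual to $\|\cdot\|_q$. So $p(u_i)\to0$ uniformly on $C'$. Choose $g(j)$ such that $|p(u_i)|<\varepsilon_j$ for all $p\in C'$ and $i>g(j)$.

For $f\in\mathcal F$, the functional (13) belongs to $C'$. Its value at $u_{f(j)}$ is at least

$$cw_j-\varepsilon_{f(j)}\ge(cj-1)\varepsilon_j .$$

Hence $f(j)\le g(j)$ for all large $j$, a contradiction.

*Case 2: some $g$ eventually majorizes every member of $\mathcal F$.* After finite modifications, $f\le g$ for all $f\in\mathcal F$. Use Lemma 2(b) successively, with $\varepsilon=1/j$, to choose systems $(p_{j,i},u_{j,i})_{i\le g(j)}$ such that $p_{l,k}(u_{j,i})=0$ for $l<j$. Put $p_f=\sum_jw_jp_{j,f(j)}$, and let $C$ be the weak* closed convex hull of the $p_f$.

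The terms with $l>j$ contribute at most $2\varepsilon_j$ in absolute value to $p_f(u_{j,i})$. Therefore

$$p_f(u_{j,f(j)})\ge(j-2)\varepsilon_j,\qquad p(u_{j,i})\ge-3\varepsilon_j\quad(p\in C).$$

By (13), for each $f$ and all large $j$,

$$2\|\Lambda u_{j,f(j)}\|\ge\big(c(j-2)-3\big)\varepsilon_j\ge2\varepsilon_j .$$

Thus $f(j)\in\varphi(j):=\{i:\|\Lambda u_{j,i}\|\ge\varepsilon_j\}$ for all large $j$.

On the other hand, (14) and Lemma 2(b) give $\sum_i\|\Lambda u_{j,i}\|^2\le8\|\Lambda q\|^2$. So $\varphi(j)$ has at most $\nu(j)$ elements for large $j$. Hence $\mathcal F$ is $\nu$-localized, a contradiction. ∎

Combining these results, we obtain the duality theorem.

**Theorem 3** *Let $Q$ be a pointed closed convex cone with nonempty interior in an infinite-dimensional normed space $Z$, and let $\kappa$ be an infinite cardinal. The following statements are equivalent.*

(i) *For every Banach space $Y$, every pointed closed convex cone $S\subset Y$ of density at most $\kappa$, and every problem (1), the Lagrangian condition holds at each admissible point $(x_0,y_0,z_0)$. In particular, the dual problem has a global maximum solution $(\Lambda,y_0)$.*

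(ii) *For $Y=\ell^2(\kappa)$ with its natural cone, the dual problem is feasible whenever $F,G$ are continuous linear maps, $A$ is a closed convex cone, and the origin is admissible.*

(iii) *$\kappa<\operatorname{add}(\mathcal N)$ and $Q$ has property $(D_\kappa)$.*

**Proof.** Clearly (i) implies (ii). Proposition 2 and Theorem 2 show that (ii) implies (iii). Theorem 1 shows that (iii) implies (i). ∎

Let $\kappa(Q)$ be the least $\kappa$ for which (i) fails. By Theorem 3,

$$\aleph_1\le\kappa(Q)\le\operatorname{add}(\mathcal N).$$

**Corollary 1**

(a) *Let $Q$ be the positive cone of $C(\Omega)$, where $\Omega$ is an infinite compact Hausdorff space. Then $\kappa(Q)=\operatorname{add}(\mathcal N)$ if $\Omega$ is countable, and $\kappa(Q)=\aleph_1$ otherwise.*

(b) *Let $Q=\{(r,h)\in\mathbb R\times\mathcal H:\|h\|\le r\}$ be the Lorentz cone of an infinite-dimensional Hilbert space $\mathcal H$. Then $\kappa(Q)=\operatorname{add}(\mathcal N)$ if $\mathcal H$ is separable, and $\kappa(Q)=\aleph_1$ otherwise.*

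(c) *Let $Z$ be a space of bounded symmetric operators on $\ell^2$, with the operator norm, containing the identity and all symmetric operators of finite rank. For the semidefinite cone $Q$ of $Z$, we have $\kappa(Q)=\aleph_1$.*

**Proof.** In each case we show either that $(D_\kappa)$ holds for all $\kappa$ or that $(D_{\aleph_1})$ fails.

(a) If $\Omega$ is countable, take for $d_k$ the unit masses at the atoms of members of $C$. If $\Omega$ is uncountable, let $C=B$ and let $C_0$ consist of $\aleph_1$ unit masses. By (6), each of the corresponding points would be an atom of some $d_k$, which is impossible.

(b) The cone is self-dual. Let $\mathcal H$ be separable. If $C$ lies in a ray, one functional $d_k$ suffices. Otherwise $C$ contains an interior point $p'$ of $Q^+$, and every element of $Q^+$ is subordinate to $C$. Let $(d_k)$ be dense in $Q^+$.

For an interior point $w$, consider the interior points $d$ such that $w-d$ is interior and $|w-d|<\frac23|w|$. They form an open set containing $w/2$, which therefore contains some $d_k$. Iterating this from $w=p+p'$ gives (6).

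If $\mathcal H$ is not separable, take an orthonormal family $(h_\gamma)$ of size $\aleph_1$ and put

$$C=\{(1,h):\|h\|\le1,\ \langle h,h_\gamma\rangle\ge0\text{ for all }\gamma\},\qquad C_0=\{(1,h_\gamma)\}.$$

Given $(d_k)$, some $(0,h_\gamma)$ is orthogonal to all the $d_k$. Then (6) fails for $(1,h_\gamma)$.

(c) Put $\xi_t=(2^{-n}t^n)_{n\ge0}$. For a finite positive measure $\mu$ on $[0,1]$, put $p_\mu(z)=\int\langle z\xi_t,\xi_t\rangle\,d\mu(t)$. Let $C$ correspond to the probability measures, and $C_0$ to $\aleph_1$ unit masses.

Suppose that $(d_k)$ satisfies (6), and choose $\mu_k$ with $p_{\mu_k}-d_k\in Q^+$. One of the $\aleph_1$ points, say $\tau$, is not an atom of any $\mu_k$. By (6), $p_\mu=\sum_kt_kd_k$ for some $\mu$ with $\mu(\{\tau\})>0$.

Each polynomial $\psi$ has the form $\psi(t)=\langle v,\xi_t\rangle$ for a unique finitely supported $v$. The nonnegative quadratic forms $W_k(\psi)=t_kd_k(v\otimes v)$ satisfy

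$$\sum_kW_k(\psi)=\int\psi^2\,d\mu .$$

They extend continuously to $L^2(\mu)$. The identity extends as well, because the partial sums are uniformly bounded forms.

The polynomials $(1-(t-\tau)^2)^n$ converge boundedly to the indicator $\chi$ of $\{\tau\}$. Hence $W_k(\chi)\le t_k\mu_k(\{\tau\})=0$ for all $k$. This gives $\mu(\{\tau\})=0$, a contradiction. ∎

**Remark 2** The continuum hypothesis gives $\operatorname{add}(\mathcal N)=\aleph_1$, while Martin's axiom gives $\operatorname{add}(\mathcal N)=2^{\aleph_0}$ (Martin and Solovay, 1970). So, for the Lorentz cone of $\ell^2$, statement (i) with $\kappa=\aleph_1$ is independent of ZFC, provided ZFC is consistent. For semidefinite constraints on $\ell^2$, the same statement is false in ZFC.

Individual problems may have multipliers beyond the bound $\kappa(Q)$. The following one shows, in ZFC, that operators of infinite rank cannot be avoided.

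**Example 1** Let $\Omega=\{0,1,2,\dots,\infty\}$ be the one-point compactification of the nonnegative integers. Let $Z=C(\Omega)$ with its positive cone, and let $\Gamma=[0,1]$. Denote unit masses by $\delta$. For a finite measure $\mu$ on $[0,1]$, put

$$p_\mu=\sum_{n\ge0}4^{-n}\Big(\int t^n\,d\mu\Big)\delta_n .$$

Consider the test problem with $C=\{p_\mu:\mu\text{ a probability measure}\}$ and $p_\gamma=p_{\delta_\gamma}$. Here $S^{+i}=\emptyset$, so there is no strictly positive Kuhn-Tucker multiplier.

No operator $\Lambda$ of finite rank is dual feasible. Otherwise, by (13), the range of $\Lambda^*$ would contain, for each $\gamma$, some $p_\mu$ with $\mu(\{\gamma\})>0$. The map $\mu\mapsto p_\mu$ is linear and injective, so these measures would span a finite-dimensional space. But the atoms of the measures in such a space form a countable set.

Nevertheless, the Lagrangian condition holds at the origin with

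$$\Lambda z=\Big(z(0),\ \sum_{k\ge1}2^{1-k}z(k)\,e_{1/k}\Big).$$

To see this, take $\gamma\in[0,1]$ not of the form $1/k$, and put

$$\mu=\tfrac12\delta_\gamma+\sum_{k\ge1}2^{-k-1}\delta_{1/k},\qquad \xi=\tfrac12e_\gamma+\sum_{k\ge1}2^{-k-1}\Big(\int t^k\,d\mu\Big)e_{1/k}.$$

Then $\Lambda^*(1,\xi)=p_\mu$. Since $\mu\ge\sum_\beta\xi_\beta\delta_\beta$, the functional $(1,\xi,p_\mu)$ is nonnegative on $A$, so it belongs to $M_\Lambda$. Every coordinate of $Y$ is positive for one of the vectors $(1,\xi)$. Hence $M_\Lambda$ is total, and Proposition 1(b) applies.
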